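# The Integrality Gap of Flow-Cover Inequalities for Metric Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carnes and Shmoys showed that their flow-cover inequalities give an integrality gap of at most 2 for single-demand facility location and single-item lot-sizing. We determine the strength of these inequalities for capacitated facility location with many splittable demands in a metric space. For every metric space $X$, the worst gap over instances on $X$ is within universal constant factors of a parameter $\kappa(X)$, which measures how well $X$ can be randomly partitioned into parts of small mass. The gap is therefore constant for planar graphs, $\Theta(\sqrt m)$ for $m$-dimensional Euclidean space, and $\Theta(\log n)$ for the worst $n$-point metrics. The lower bound holds with uniform capacities. It persists after adding every valid inequality whose matrix of assignment coefficients has rank one or takes only two values.

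## 1 Introduction

Carnes and Shmoys [6], building on Carr, Fleischer, Leung & Phillips [7], gave primal-dual 2-approximation algorithms for three capacitated covering problems. For the most general of these, lot-sizing, they introduced inequalities indexed by a set of demands and a three-way partition of the suppliers. Nothing in these inequalities requires the demands to lie on a time line. We ask how strong they are when suppliers and demands lie in a metric space, and we answer this up to constant factors for every metric space.

Earlier work suggests that such inequalities should fail. Levi, Shmoys & Swamy [17] conjectured that the flow-cover inequalities of Aardal, Pochet & Wolsey [1] give a constant gap for metric capacitated facility location. Kolliopoulos & Moysoglou [15] refuted this. They showed that even the stronger effective capacity and submodular inequalities of [1] leave an unbounded gap, on a metric with just two points. An, Singh & Svensson [3] then obtained a constant gap from a different relaxation, based on multicommodity flows, and Kao [12] improved the constant. On the positive side, Li [19] used inequalities of the Carnes–Shmoys form to obtain a gap of at most 10 for multi-item lot-sizing. We know of no earlier analysis of these inequalities for general metric facility location.

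Let $B$ be a set of clients, and let $(F_1,F_2,A)$ be a partition of the facilities such that the demand of $B$ exceeds the capacity of $A$ by $r>0$. The *flow-cover inequality* is

$$\sum_{i\in F_1}\sum_{j\in B}x_{ij}+\sum_{i\in F_2}\min\{u_i,r\}\,y_i\ \ge\ r, \tag{1}$$

where $x_{ij}$ is the amount of the demand of $j$ served by $i$, $u_i$ is the capacity of $i$, and $y_i$ indicates whether $i$ is open.

We show that the worst gap of (1) on a metric space $X$ lies between $\kappa(X)/300$ and $632\,\kappa(X)$, where $\kappa(X)$ is a mass-bounded version of Bartal's separation modulus [4]. This has two consequences.

First, the constant gap conjectured in [17] does hold for the Carnes–Shmoys inequalities on planar graphs, and in normed spaces of any fixed dimension. In general metrics the gap is logarithmic.

Second, a very large class of cuts cannot do better on any metric space, except by a constant factor. The lower bound survives all valid inequalities whose $x$-coefficients form a matrix of rank one or take only two values. This includes the families treated in [15], and every inequality for a single-node flow set obtained by aggregating clients. On the worst $n$-point metrics, it also survives all inequalities that aggregate the clients into at most $n^{\varepsilon}$ groups, for a fixed $\varepsilon>0$. So a constant-gap relaxation in the variables $x,y$, such as that of [3], must use inequalities outside all of these classes.

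These results concern the strength of relaxations. They do not improve the approximation ratio for the problem, and we do not claim that (1) can be separated in polynomial time.

The idea is that (1) imposes a cut condition on the demand left over by the nearly open facilities. Rounding needs this demand to be routed, and $\kappa(X)$ is the price of passing from cuts to routes. Our rounding uses the outline of [3]: a maximum partial assignment, followed by the algorithm of Abrams, Meyerson, Munagala & Plotkin [2]. The new step is to route the leftover demand using only (1). It combines random partitions across scales, in the manner of Lee & Naor [16]. Our lower-bound instance descends from an expander example of Li [18] for the rectangle relaxation of capacitated $k$-median. As in [15], we verify an inequality by building a distribution over integer solutions tailored to it.

Section 2 defines the relaxation and the parameter $\kappa$. Sections 3 and 4 prove the upper and lower bounds. Section 5 evaluates the gap for graph metrics and normed spaces.

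## 2 Metric Capacitated Facility Location

Let $(X,c)$ be a metric space with at least two points. An *instance on $X$* has a finite set $F$ of facilities and a finite set $C$ of clients. Each is placed at a point of $X$, and several may share a point. Facility $i$ has capacity $u_i>0$ and opening cost $f_i\ge0$. Client $j$ has demand $d_j>0$, which may be split among facilities. We write $u(A)=\sum_{i\in A}u_i$, $x(A,B)=\sum_{i\in A,j\in B}x_{ij}$, and so on, and we assume $u(F)\ge d(C)$. The problem is

$$\begin{aligned}
\mathrm{opt}:=\min\ & f\cdot y+c\cdot x &&&&\text{(FL-IP)}\\
\text{s.t. }& x(F,j)=d_j &&\forall j\in C\\
& x(i,C)\le u_iy_i &&\forall i\in F\\
& x\ge0,\quad y\in\{0,1\}^F.
\end{aligned}$$

Inequality (1), with $r=d(B)-u(A)$, is valid. This is clear if some open facility of $F_2$ has capacity at least $r$. Otherwise it only says that the facilities outside $A$ can account for $r$ units of the demand of $B$. It is the lot-sizing inequality of [6] in the case that every facility may serve every client. As in [6], we use these inequalities alone:

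$$\min\{f\cdot y+c\cdot x:\ x,y\ge0,\ (x,y)\text{ satisfies all inequalities (1)}\}. \tag{FL-P}$$

Let $\Gamma(X)$ be the least number such that, for every instance on $X$, opt is at most $\Gamma(X)$ times the value of (FL-P).

A random partition of a finite set $V\subseteq X$ is *$\lambda$-Lipschitz* if it separates any two points $v,w$ with probability at most $\lambda\,c(v,w)$. A mass function $\mu:V\to\mathbb R_+$ is *$\Delta$-spread* if every subset of $V$ of diameter at most $\Delta$ has mass at most 1.

**Definition.** For $b\ge1$, let $\kappa_b(X)$ be the infimum of the numbers $\sigma$ with the following property. For every finite $V\subseteq X$, every $\Delta>0$ and every $\Delta$-spread $\mu$ on $V$, there is a $(\sigma/\Delta)$-Lipschitz random partition of $V$ in which every part has mass at most $b$. Put $\kappa(X)=\kappa_1(X)$.

A finite infimum is attained, because the distributions on partitions of a fixed $V$ form a compact set. Two points of mass 1 at distance just over $\Delta$ show that $\kappa(X)\ge1$. If we instead require parts of diameter at most $\Delta$, we obtain the *separation modulus* $\mathrm{SEP}(X)$. Such parts have mass at most 1, so

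$$1\le\kappa(X)\le\mathrm{SEP}(X). \tag{2}$$

## 3 Facility Location with Flow-Cover Inequalities

Fix an instance on $X$, with $\kappa=\kappa(X)$ finite, and a feasible solution $(x,y)$ of (FL-P). We use the following result of Abrams et al. [2], in the form used in [3].

**Rounding with doubled capacities.** *Suppose that a metric instance with demands $\rho_j$ and capacities $u'_i$ has a fractional solution $x'\ge 0$, $y'\in[0,1]^F$ with $x'(F,j)=\rho_j$, $x'_{ij}\le\rho_jy'_i$ and $x'(i,C)\le u'_iy'_i$. Then one can find, in polynomial time, a set of open facilities and an assignment of all the demand to them that loads each $i$ by at most $2u'_i$ and costs at most $18(f\cdot y'+c\cdot x')$.*

Our algorithm opens the facilities with large $y_i$ and gives them as much demand as it can afford. It then sends the rest to the other facilities.

**Algorithm 1: Rounding for (FL-P)**

1. Let $L=\{i:y_i\ge1/16\}$ and $N=F\setminus L$. Open $L$.
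2. Find $g\ge0$ on $L\times C$ maximizing $g(L,C)$ subject to $g_{ij}\le2x_{ij}$, $g(L,j)\le d_j$ and $g(i,C)\le u_i$. Assign demand according to $g$, and let $\rho_j=d_j-g(L,j)$.
3. Find $\hat x\ge0$ on $N\times C$ minimizing $c\cdot\hat x$ subject to
$$\hat x(N,j)=\rho_j,\qquad \hat x_{ij}\le4\rho_jy_i,\qquad \hat x(i,C)\le8u_iy_i. \tag{3}$$
4. Round $(\hat x,16y)$ on $N$ by the result above, with demands $\rho_j$ and capacities $u_i/2$.

We must show that step 3 is feasible and cheap. We identify a set $W\subseteq X$ with the facilities and clients placed in it. Let $x(\partial W)$ be the sum of $x_{ij}$ over pairs with exactly one of $i,j$ in $W$.

**Lemma 1.** *For every $W\subseteq X$,*
$$\rho(W)\le 2x(\partial W)+2\sum_{i\in N\cap W}\min\{u_i,\rho(W)\}\,y_i .$$

*Proof.* Form a digraph on $L\cup C$, with an arc $j\to i$ when $g_{ij}<2x_{ij}$ and an arc $i\to j$ when $g_{ij}>0$. Let $H$ be the set of nodes reachable from the clients with $\rho_j>0$. Since $g$ is maximum, $g(i,C)=u_i$ for every facility $i\in H$. Since no arc leaves $H$, we have $g_{ij}=2x_{ij}$ for $j\in H$ and $i\in L\setminus H$, and $g_{ij}=0$ for $i\in H$ and $j\notin H$.

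Let $B$ be the clients and $A$ the facilities of $H$ that lie in $W$. Let $F_2=N\cap W$, and let $F_1$ consist of the remaining facilities. Put

$$e=x(L\setminus H,B),\qquad s_1=x(F_1,B)-e,\qquad s_2=x(A,C\setminus W).$$

A facility of $F_1$ that is not in $L\setminus H$ lies outside $W$. Hence $s_1+s_2\le x(\partial W)$. Also $\rho(B)=\rho(W)$, so

$$r:=d(B)-u(A)=\rho(W)+g(L\setminus A,B)-g(A,C\setminus B)\ \ge\ \rho(W)+2e-2s_2 .$$

Let $r_0=\rho(W)-2s_2$. If $r_0\le0$ we are done. Otherwise $r\ge r_0>0$ and $e\le r/2$.

Write $\Phi(t)=\sum_{i\in F_2}\min\{u_i,t\}y_i$. Inequality (1) reads $e+s_1+\Phi(r)\ge r$. Since $\Phi(t)/t$ is nonincreasing,

$$\frac12\le\frac{s_1+\Phi(r)}{r}\le\frac{s_1+\Phi(r_0)}{r_0}.$$

Therefore $\rho(W)=r_0+2s_2\le2s_1+2s_2+2\Phi(\rho(W))$. □

**Lemma 2.** *System (3) has a nonnegative solution with $c\cdot\hat x\le35\kappa\,c\cdot x$.*

*Proof.* We may assume $\rho\ne0$. Lemma 1 with $W=X$ gives $y(N)\ge1/2$. Let $Q$ be the polytope of nonnegative $\hat x$ satisfying the first two constraints of (3). By LP duality, it suffices to show that for all prices $\beta\in\mathbb R_+^N$,

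$$\min_{\hat x\in Q}\sum_{i,j}(c_{ij}+\beta_i)\hat x_{ij}\ \le\ 35\kappa\,c\cdot x+8\sum_{i\in N}\beta_iu_iy_i. \tag{4}$$

For $v\in X$, let $a(v)$ be the least number such that the facilities $i\in N$ with $c(v,i)+\beta_i\le a(v)$ have total $y$-value at least $1/4$. The function $a$ is 1-Lipschitz. Spreading $\rho_j$ over these facilities for $v=j$, in proportion to $y_i$, gives a point of $Q$. So the left side of (4) is at most $\sum_j\rho_ja(j)$.

For $t>0$, let $U_t$ be the set of occupied points $v$ with $t<a(v)\le2t$. Call $i\in N$ *cheap* if $\beta_i\le t/2$. For $v\in U_t$, let $\mu(v)$ be four times the total $y$-value of the cheap facilities at $v$.

Suppose $W\subseteq U_t$ has diameter at most $t/2$, and take $v\in W$. Every cheap $i$ in $W$ has $c(v,i)+\beta_i\le t<a(v)$, so $\mu(W)<1$. Thus $\mu$ is $(t/2)$-spread. Consequently $U_t$ has a $(2\kappa/t)$-Lipschitz random partition in which the cheap facilities of each part have total $y$-value at most $1/4$.

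Apply Lemma 1 to a part $W$. The cheap facilities contribute at most $\rho(W)/2$ to the right side, so

$$\rho(W)\le4x(\partial W)+4\sum_{i\in N\cap W:\ \beta_i>t/2}u_iy_i .$$

Summing over the parts and taking expectations gives

$$\rho(U_t)\le4\sum_{i,j}x_{ij}\,\tau_{ij}(t)+4\sum_{i\in N\cap U_t:\ \beta_i>t/2}u_iy_i. \tag{5}$$

Here $\tau_{ij}(t)$ is 1 if exactly one of $i,j$ lies in $U_t$, is $4\kappa c_{ij}/t$ if both do, and is 0 otherwise.

Now integrate (5) over $t>0$. An occupied point $v$ lies in $U_t$ exactly when $t\in[a(v)/2,a(v))$. This has three consequences.

- The left side integrates to $\frac12\sum_j\rho_ja(j)$.
- The intervals of $i$ and $j$ have symmetric difference of length at most $\frac32c_{ij}$. Hence $\int\tau_{ij}\le(\frac32+4\kappa\ln2)\,c_{ij}$.
- Facility $i$ appears in the last sum when $a(i)/2\le t<\min\{a(i),2\beta_i\}$. This range has length at most $\beta_i$.

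Thus $\sum_j\rho_ja(j)\le(12+32\kappa\ln2)\,c\cdot x+8\sum_i\beta_iu_iy_i$. Since $\kappa\ge1$, inequality (4) follows. □

**Theorem 1.** *Given a feasible solution $(x,y)$ of (FL-P), Algorithm 1 returns a solution of (FL-IP) of cost at most $288\,f\cdot y+632\,\kappa(X)\,c\cdot x$. In particular, $\Gamma(X)\le632\,\kappa(X)$.*

*Proof.* Steps 1 and 2 cost at most $16\sum_{i\in L}f_iy_i+2\,c\cdot x$. We have $16y_i<1$ for $i\in N$, so by (3) the pair $(\hat x,16y)$ is a fractional solution for the capacities $u_i/2$. Step 4 therefore respects the capacities $u_i$. By Lemma 2, it costs at most $18\left(16\sum_{i\in N}f_iy_i+35\kappa\,c\cdot x\right)$. Adding the two bounds proves the theorem. □

The random partitions appear only in the analysis. Given $(x,y)$, the algorithm runs in polynomial time.

## 4 Facility Location with Stronger Cuts

We prove the lower bound for a much stronger relaxation. Write a valid inequality for (FL-IP) as $\alpha\cdot x+\gamma\cdot y\ge\alpha_0$. We view $\alpha$ as a matrix with a row for each facility and a column for each client. For an integer $k\ge1$, let (FL-P$_k$) be the relaxation consisting of all valid inequalities such that at least one of the following holds:

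- **(a)** $\alpha$ has rank at most one;
- **(b)** the entries of $\alpha$ take at most two distinct values;
- **(c)** $\alpha$ has at most $k$ distinct columns.

There is no restriction on $\gamma$ or $\alpha_0$. Type (a) includes (1), the linear constraints of (FL-IP), and $x_{ij}\le d_jy_i$. Type (b) includes the flow-cover, effective capacity and submodular inequalities of [1]. Type (c) includes everything valid for an instance obtained by merging the clients into $k$ groups.

Let $\Gamma_k(X)$ be the worst gap of (FL-P$_k$) over instances on $X$ with uniform capacities. Clearly $1\le\Gamma_k(X)\le\Gamma(X)$.

We first show that allowing heavier parts changes $\kappa$ very little.

**Lemma 3.** *For every $b\ge1$, we have $\kappa(X)\le9\kappa_b(X)+4+8\ln b$.*

*Proof.* Let $\mu$ be $\Delta$-spread on $V$, and let $R=\Delta/8$. Take a $(\kappa_b/\Delta)$-Lipschitz random partition into parts of mass at most $b$. We refine each part $P$.

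Call $v\in P$ *heavy* if the points of $P$ within distance $R$ of $v$ have mass more than $1/b$. Let $Y$ be a maximal set of heavy points at pairwise distances more than $2R$. Then $|Y|\le b^2$, and every heavy point is within $2R$ of $Y$.

Following Calinescu, Karloff & Rabani [5], choose a radius uniformly from $[2R,4R]$ and order $Y$ at random. Assign each point of $P$ to the first center whose ball contains it. The resulting clusters have diameter at most $\Delta$, and hence mass at most 1. The unassigned points form a leftover set, which has no heavy point.

This step separates $v$ and $w$ only if the first ball meeting $\{v,w\}$ contains exactly one of them. Consider the $h$-th closest center to $\{v,w\}$. Its ball contains exactly one of them with probability at most $c(v,w)/(2R)$. Given this, it is the first ball to meet $\{v,w\}$ with probability at most $1/h$. Summing over $h$ shows that the step is $((4+8\ln b)/\Delta)$-Lipschitz.

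On the points of $P$ that are not heavy, $b\mu$ is $R$-spread. These points therefore have a $(\kappa_b/R)$-Lipschitz random partition into parts of $\mu$-mass at most 1. Use it to split the leftover set. Adding the three Lipschitz constants proves the lemma. □

Next we turn the absence of a good partition into a cut condition. For weights $z$ on the unordered pairs of $V$, let $z(\partial W)$ be the weight of the pairs with exactly one point in $W$. Sums involving $z_{vw}$ are over unordered pairs.

**Lemma 4.** *Let $0<\lambda<\kappa_b(X)$. There are a finite $V\subseteq X$, a number $\Delta>0$, a $\Delta$-spread $\mu$ on $V$, and nonnegative weights $\rho_v$ and $z_{vw}$ such that*
$$\rho(V)>\lambda,\qquad \sum z_{vw}\,c(v,w)\le\Delta,\qquad \rho(W)\le z(\partial W)\ \text{ whenever }\mu(W)\le b.$$

*Proof.* Choose $V,\Delta,\mu$ for which there is no $(\lambda/\Delta)$-Lipschitz random partition into parts of mass at most $b$. Consider the following LP, with a variable $\omega_W\ge0$ for each set $W$ of mass at most $b$:

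$$\begin{aligned}
\min\ &\sigma\\
\text{s.t. }&\sum_{W\ni v}\omega_W\ge1&&\forall v\\
&\sum_{W:\,|W\cap\{v,w\}|=1}\omega_W\le\sigma\,c(v,w)/\Delta&&\forall v\ne w.
\end{aligned}$$

Here $\sigma\ge0$. The singletons show that the LP is feasible.

We round an optimal solution as Kleinberg & Tardos do [14]. Draw sets independently, with probabilities proportional to $\omega$, and assign each point to the first set that contains it. Two points are separated exactly when the first set meeting them contains just one of them. This has probability at most $\sigma c(v,w)/\Delta$, so the optimum exceeds $\lambda$.

The dual LP maximizes $\rho(V)$ subject to the other two conditions of the lemma. An optimal dual solution gives the required weights. □

We now build the instance. Fix $k$, a number $b\ge2k$, and the objects of Lemma 4. Put

$$\eta_v=\frac kb\Big(\mu(v)+\frac1{|V|}\Big).$$

Then $\eta_v>0$, and every set of diameter at most $\Delta$ has $\eta$-value at most $2k/b\le1$. Moreover,

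$$\eta(W)\le k\quad\Longrightarrow\quad\rho(W)\le z(\partial W). \tag{6}$$

In particular $\eta(V)>k$, since $\rho(V)>0=z(\partial V)$. Let

$$\Lambda=2\sum_v\rho_v/\eta_v,\qquad M=2\Lambda+4\sum z_{vw}.$$

At each $v\in V$ we place a client $v$ with demand $M+\rho_v$, and two facilities of capacity $M$. The *free* facility $v^0$ costs nothing. The *paid* facility $v^1$ costs

$$f_{v^1}=\tfrac{\Delta}{2}\,\rho(\{w:c(v,w)\le\Delta/2\}).$$

Our fractional point $(x,y)$ opens each $v^0$ fully and each $v^1$ to the extent $\eta_v$. Client $v$ sends $\Lambda\eta_v$ to $v^1$, sends $4z_{vw}$ to $w^0$ for each $w\ne v$, and sends the rest of its demand to $v^0$.

To check this point against a valid inequality, we associate a pseudometric with the inequality. Put

$$\ell(v,w)=\alpha(w^0,v)+\alpha(v^0,w)-\alpha(v^0,v)-\alpha(w^0,w).$$

This is the change in $\alpha\cdot x$ when clients $v$ and $w$ each move one unit from their own free facility to the other's. Let $D$ be the shortest-path pseudometric on $V$ for the edge lengths $\max\{\ell(v,w),0\}$.

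**Lemma 5.** *Suppose there is a random nonempty set $S\subseteq V$ with $\Pr[v\in S]=\eta_v$ for all $v$, such that*
$$\mathbb E\sum_v\rho_vD(v,S)\le4\sum z_{vw}D(v,w). \tag{7}$$
*Then $(x,y)$ satisfies the inequality.*

*Proof.* For each pair of points, fix a simple shortest path for $D$, to be used in both directions. To *shift* a unit along an edge from $v$ to $w$ means that client $v$ moves one unit from $v^0$ to $w^0$. Shifting along a path lowers the load of its first free facility, raises the load of its last, and leaves the other loads unchanged. Shifting one unit in each direction along the path between $v$ and $w$ increases $\alpha\cdot x$ by at most $D(v,w)$.

Let $\pi_S(v)$ be a $D$-nearest point of $S$ to $v$, with $\pi_S(v)=v$ for $v\in S$. Put $\theta_{vw}=\Pr[\pi_S(v)=w]$.

Given $S$, open all free facilities and the paid facilities in $S$. Start with each client $v$ assigned entirely to $v^0$, and make the following changes.

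1. For each $v\in S$, move $\Lambda$ units of client $v$ from $v^0$ to $v^1$.
2. For each pair with $\ell(v,w)<0$, shift $4z_{vw}$ units in each direction along the edge $vw$.
3. For each $v$, shift $\rho_v$ units along the path from $v$ to $\pi_S(v)$.
4. For each $v\in S$ and each $w$, shift $\rho_v\theta_{vw}/\eta_v$ units along the path from $w$ to $v$.

Steps 3 and 4 shift at most $\Lambda$ units in total. So no client moves more than $M$ units, and the assignment stays nonnegative.

If $v\notin S$, then step 3 lowers the load of $v^0$ by $\rho_v$, and nothing raises it. If $v\in S$, the final load of $v^0$ is at most $M-\Lambda+\rho(V)+\rho_v/\eta_v\le M$. Each open paid facility has load $\Lambda\le M$. We thus have a solution of (FL-IP), and it satisfies the inequality.

Now take expectations over $S$. The expected opening vector is $y$. Step 1 contributes the same amount to $\alpha\cdot x$ as the assignments to paid facilities in the fractional point.

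For each ordered pair $(v,w)$, steps 3 and 4 shift the same expected amount $\rho_v\theta_{vw}$ in opposite directions. So steps 2 to 4 increase $\alpha\cdot x$ in expectation by at most

$$4\sum z_{vw}\min\{\ell(v,w),0\}+\mathbb E\sum_v\rho_vD(v,S)\ \le\ 4\sum z_{vw}\,\ell(v,w).$$

Here we used (7) and $D\le\max\{\ell,0\}$. The right side is exactly the contribution of the amounts $4z_{vw}$ in the fractional point. Hence $\alpha\cdot x+\gamma\cdot y$ is at least the expected left side over our integer solutions, which is at least $\alpha_0$. □

**Lemma 6.** *The point $(x,y)$ is feasible for (FL-P$_k$).*

*Proof.* We construct the random set required by Lemma 5. The *classes* of $V$ are its maximal subsets of $D$-diameter zero. Order $V$ so that each class is consecutive.

Lay out consecutive half-open intervals of lengths $\eta_v$ in this order. Choose $\xi\in[0,1)$ uniformly, and let $S$ consist of the points whose intervals meet $\xi+\mathbb Z$. Then $\Pr[v\in S]=\eta_v$, and every consecutive set that misses $S$ has $\eta$-value less than 1. In particular, $S\ne\emptyset$. We verify (7) for every outcome of $S$.

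We will use one consequence of (6). If $\varphi\ge0$ is supported on a set of $\eta$-value at most $k$, then integrating (6) over the sets $\{\varphi>t\}$ gives

$$\sum_v\rho_v\varphi(v)\le\sum z_{vw}\,|\varphi(v)-\varphi(w)|. \tag{8}$$

*Type (c).* Clients with equal columns have $\ell=0$, so there are at most $k$ classes. The function $D(\cdot,S)$ is supported on the classes that miss $S$, and these have total $\eta$-value at most $k$. Inequality (8) now gives (7).

*Type (b).* After scaling, any two entries of $\alpha$ differ by 0 or 1. Then $\ell$ is an integer at most 2, so $D$ takes values in $\{0,1,2\}$. Summing over the classes $G$ that miss $S$, and using (6),

$$\sum_v\rho_vD(v,S)\le2\sum_G\rho(G)\le2\sum_Gz(\partial G)\le4\sum z_{vw}D(v,w).$$

*Type (a).* Write $\alpha(v^0,w)=-p_vq_w$, so that $\ell(v,w)=(p_v-p_w)(q_v-q_w)$. Say that $v\prec w$ if $p_v<p_w$ and $q_v<q_w$. Two points are comparable exactly when $\ell(v,w)>0$. The classes are therefore the connected components of the incomparability graph.

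No point $v$ outside a class lies between two of its members. Otherwise, by connectivity, the class would contain an incomparable pair with $w\prec v\prec w'$, which is impossible. Hence the classes are totally ordered, $G_1\prec G_2\prec\cdots$, and we use this order to construct $S$.

Let $\varepsilon_h$ be the least value of $\ell$ between $G_h$ and $G_{h+1}$. If $v\prec s\prec w$, then $\ell(v,w)\ge\ell(v,s)+\ell(s,w)$. It follows that $D(v,w)=\varepsilon_h+\dots+\varepsilon_{h'-1}$ for $v\in G_h$ and $w\in G_{h'}$ with $h\le h'$. Thus $D$ is the pseudometric of points on a line, in our order.

For each maximal consecutive set $I$ that misses $S$, let $\varphi_I$ equal $D(\cdot,S)$ on $I$ and 0 elsewhere. We claim that

$$\sum_I|\varphi_I(v)-\varphi_I(w)|\le D(v,w)\qquad\text{for all } v\ne w.$$

This is clear if $v$ and $w$ lie in the same $I$. Otherwise some $s\in S$ lies between them, possibly equal to one of them. The sum is then $D(v,S)+D(w,S)\le D(v,s)+D(s,w)=D(v,w)$. Adding (8) over all $I$ proves (7). □

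**Theorem 2.** *For every metric space $X$ with at least two points, and every integer $k$ with $1\le k\le e^{\kappa(X)/40}$,*
$$\frac{\kappa(X)}{300}\ \le\ \Gamma_k(X)\ \le\ \Gamma(X)\ \le\ 632\,\kappa(X).$$

*Proof.* By Theorem 1, only the first inequality remains. Take any integer solution of the instance above, and let $S$ be the set of points whose paid facility is open. The free capacity is insufficient, so $S\neq\emptyset$. Put $\varphi(v)=c(v,S)$.

We have $c_{ij}\ge\varphi(j)-\varphi(i)$, and $\varphi$ vanishes at the open paid facilities. So the service cost is at least

$$\sum_v(M+\rho_v)\varphi(v)-\sum_vM\varphi(v)=\sum_v\rho_v\varphi(v).$$

The opening cost is at least $\frac\Delta2\rho(\{v:\varphi(v)\le\Delta/2\})$. Together these give $\mathrm{opt}\ge\frac\Delta2\rho(V)$.

The fractional point has opening cost

$$\frac\Delta2\sum_w\rho_w\,\eta(\{v:c(v,w)\le\Delta/2\})\le\frac\Delta2\,\rho(V)\cdot\frac{2k}b .$$

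Its service cost is $8\sum z_{vw}c(v,w)\le8\Delta$. Since $\rho(V)>\lambda$, Lemma 6 gives

$$\Gamma_k(X)\ge\Big(\frac{2k}b+\frac{16}\lambda\Big)^{-1}\qquad\text{for all }b\ge2k\text{ and }0<\lambda<\kappa_b(X). \tag{9}$$

Write $\kappa=\kappa(X)$. If $\kappa\le300$, the claim is trivial. If $\kappa=\infty$, then every $\kappa_b$ is infinite by Lemma 3, and (9) is unbounded.

Otherwise take $b=2k\kappa$. Then

$$4+8\ln b\le4+\kappa/5+8\ln(2\kappa)\le\kappa/2,$$

so Lemma 3 gives $\kappa_b\ge\kappa/18$. Letting $\lambda$ increase to $\kappa/18$ in (9) gives $\Gamma_k(X)\ge\kappa/289$. □

For inequalities of type (a), including (1), the lower bound also holds with unit demands. Round $\rho$ down and $M$ up to rationals, and scale demands, capacities and opening costs so that the demands and capacities are integers. Split each client into unit copies, all assigned in the same proportions. Averaging the columns of the copies turns a valid rank-one inequality for the split instance into one for the original instance. So the fractional point remains feasible.

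## 5 Graph Metrics and Normed Spaces

By (2), upper bounds on $\kappa$ follow from the known bounds on the separation modulus:

- $O(\log n)$ for $n$-point spaces [4];
- $O(m)$ for spaces of doubling dimension at most $m$, where $m\ge1$ [10];
- $O(1)$ for planar graphs [13], and $O(\log h)$ for graphs with no $K_h$ minor [9], with arbitrary edge lengths;
- $O(m^{\max\{1/2,1/p\}})$ for $\ell_p^m$, by [8] for $p\le2$ and by [20] for $p>2$.

The matching lower bounds on SEP do not formally imply bounds on $\kappa$. We therefore prove the ones we need, using isoperimetric arguments in the spirit of [8, 20].

**Lemma 7.** *For $1\le p<\infty$, the cube $\{0,1\}^m\subseteq\ell_p^m$ has $\kappa\ge m^{1/p}/25$.*

*Proof.* Let $\Delta=(m/4)^{1/p}$. A set of diameter at most $\Delta$ lies in a Hamming ball of radius $m/4$. By the entropy bound, it has at most $2^{0.82m}$ points. So the constant function $\mu=2^{-0.82m}$ is $\Delta$-spread, and parts of mass at most 1 have at most $2^{0.82m}$ points.

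A set of $s$ points spans at most $\frac s2\log_2s$ edges of the cube [11]. Any partition into such parts therefore cuts at least a $0.18$ fraction of the edges. Edges have length 1, so $\kappa\ge0.18\Delta\ge m^{1/p}/25$. □

**Lemma 8.** *For $1\le p\le\infty$, we have $\kappa(\ell_p^m)\ge\sqrt m/800$.*

*Proof.* Let $V=\{1,\dots,n\}^m$ and $\Delta=m^{1/p+1/2}$. A subset of diameter at most $\Delta$ lies in an $\ell_1$-ball of radius $m^{3/2}$ about one of its points. Its size is therefore at most

$$2^m\binom{\lfloor m^{3/2}\rfloor+m}{m}\le\big(2e(\sqrt m+1)\big)^m\le(11\sqrt m)^m .$$

So the constant function $\mu=(11\sqrt m)^{-m}$ is $\Delta$-spread.

Consider the random walk on $\mathbb Z^m$ with steps $\xi$ uniform in $\{-1,1\}^m$. For even $T$, it is at its starting point after $T$ steps with probability at most $T^{-m/2}$. Let $W$ be a set of mass at most 1, and let $P_W$ be the symmetric transition matrix restricted to $W$. With $T=484m$,

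$$\lambda_{\max}(P_W)^T\le\operatorname{tr}P_W^T\le|W|\,T^{-m/2}\le2^{-m}.$$

Hence one step from a uniform point of $W$ stays in $W$ with probability at most $\lambda_{\max}(P_W)\le2^{-1/484}$.

Now take $v$ uniform in $V$. The point $v+\xi$ lies outside $V$ with probability at most $m/n$. So, for any partition into parts of mass at most 1, the points $v$ and $v+\xi$ lie in different parts of $V$ with probability at least $1-2^{-1/484}-m/n$. Their distance is $m^{1/p}=\Delta/\sqrt m$. Letting $n\to\infty$ gives $\kappa/\sqrt m\ge1-2^{-1/484}\ge1/800$. □

**Theorem 3.** *The worst-case integrality gap of (FL-P) is as follows.*

| Metric spaces | Gap |
|---|---|
| $n$ points, $n\ge2$ | $\Theta(\log n)$ |
| Planar graphs | $\Theta(1)$ |
| Graphs with no $K_h$ minor, $h\ge3$ | $\Theta(\log h)$ |
| Doubling dimension at most $m$, $m\ge1$ | $\Theta(m)$ |
| $\ell_p^m$, $1\le p\le\infty$ | $\Theta(m^{\max\{1/2,\,1/p\}})$ |

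*All implied constants are universal. The lower bounds hold with uniform capacities, even after adding all valid inequalities of types (a) and (b). For $n$-point metrics, they also hold after adding those of type (c) with $k\le n^\varepsilon$, for a universal constant $\varepsilon>0$.*

*Proof.* By Theorem 2, it suffices to estimate $\kappa$. The upper bounds are listed at the start of this section. The lower bound for planar graphs is trivial, and Lemmas 7 and 8 give the one for $\ell_p^m$.

For the other rows, use the cube $\{0,1\}^m\subseteq\ell_1^m$, which has $\kappa\ge m/25$. It is the metric of a graph with $2^m$ vertices. It therefore has doubling dimension at most $m$, and no $K_h$ minor for $h>2^m$. Finally, adding points cannot decrease $\kappa$. Taking $m=\lfloor\log_2n\rfloor$ gives the bound for $n$ points, and Theorem 2 then allows every $k\le e^{m/1000}$. □

In each row of the table, the worst-case values of $\kappa$ and SEP have the same order. We do not know whether $\kappa(X)=\Theta(\mathrm{SEP}(X))$ for every metric space $X$.
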